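\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Wmin}{W_{\min}}
\newcommand{\Wmax}{W_{\max}}

\title{On a short proof of the Wilcoxon-Mann-Whitney bounds for data with missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We give a short, self-contained proof of the theorem of Zeng, Adams and
    Bodenham which bounds the Wilcoxon-Mann-Whitney statistic when some
    observations are missing. The proof uses Mann and Whitney's description
    of the statistic as a number of pairs, and consists of noting how many
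    pairs have a missing member. It needs no case analysis, induction or
    optimisation over the missing values. The same count shows that both
    bounds, and all integers between them, are attained. Giving tied pairs a
    weight of one half yields the exact bounds for data with ties and closed
    support.
\end{abstract}

\section{Introduction}

When patients leave a clinical trial early, a comparison of two treatment
groups has to be made without their outcomes, and the reason for their leaving
is often unknown. \citet{zeng2024} proposed declaring a difference only when
the Wilcoxon-Mann-Whitney test \citep{wilcoxon1945, mannwhitney1947} would do
so for every choice of the unseen values. Their main theorem makes this
practical: if $n'$ of $n$ values are seen in one sample and $m'$ of $m$ in the
other, then the full statistic exceeds the observed one by at least $0$ and at
most $nm-n'm'$.

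Their proof works with rank sums, where the difficulty is that inserting one
value shifts the ranks of others. A lemma with several cases finds the best
position for a single missing value. The lemma is applied repeatedly to find
the extreme configurations, and the rank sums of these are then evaluated and
simplified.

In this note we remove all three steps by counting pairs. Inserting a value
does not alter the comparison between any two others, and $nm-n'm'$ is the
number of comparisons between the samples that involve a missing value.
The whole argument is the two short proofs in Section~\ref{sec:bounds}.

The ingredients are classical. The pair count and its relation to the rank sum
are due to \citet{mannwhitney1947}; see also \citet{lehmann1975}, which covers
ties. Replacing each unseen term of a bounded sum by its extreme values is the
idea behind the worst-case bounds of \citet{manski1989}. For censored data,
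\citet{gehan1965} separated the pairs whose order is known from the rest, and,
as \citet{zeng2024} point out, extreme values of the statistic were used for
early stopping by \citet{alling1963} and \citet{halperinware1974}.

The closest recent arguments rely on monotonicity. \citet{caughey2017} use
pairwise comparisons to show that the rank sum is monotone in the outcomes,
\citet{li2025} use worst-case imputation in randomization tests with attrition,
and \citet[Appendix~B.7]{xutan2026} bound a pair average for censored data by
moving the unknown values to opposite endpoints. To reach the theorem by that
route one constructs the extreme data sets and evaluates the statistic on them.
The proof below needs neither step.

The only written proof of the theorem in its stated form that we know of is
that of \citet{zeng2024}, although we have not been able to compare ours with
the texts of \citet{alling1963}, \citet{halperinware1974} or \citet{li2025}.
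The deduction is immediate once the pair count is in view and may well be
folklore, so we claim the shortening and not a new technique.

Section~\ref{sec:main} treats distinct values, Section~\ref{sec:example} gives
an example, and Section~\ref{sec:additional} allows ties and closed support.

\section{Background}

\subsection{The rank sum statistic}

Consider samples $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$ of real
numbers. Until Section~\ref{sec:additional}, all $n+m$ values are distinct.
The rank of a member $z$ of a finite set $Z$ is
$\rank_Z(z)=1+|\{w\in Z : w<z\}|$, and the Wilcoxon-Mann-Whitney statistic is
\begin{equation}
    W(X,Y)=R_{X\mid X\cup Y}-n(n+1)/2,
    \qquad\text{where}\quad
    R_{X\mid Z}=\sum_{x\in X}\rank_Z(x).
    \label{eqn:def}
\end{equation}

\subsection{Notation for missing data}

The observed parts of the samples are $X'\subset X$ and $Y'\subset Y$, of sizes
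$n'$ and $m'$, and the missing parts are $X^*=X\setminus X'$ and
$Y^*=Y\setminus Y'$. The sizes $n$ and $m$ are known, and nothing is assumed
about why a value is missing. A \emph{completion} is a choice of values for
$X^*$ and $Y^*$. We call a pair $(x,y)\in X\times Y$ \emph{incomplete} if it is
not in $X'\times Y'$, so there are $nm-n'm'$ incomplete pairs.

\section{Main results}
\label{sec:main}

\subsection{Bounding the statistic by counting pairs}
\label{sec:bounds}

We begin with the identity of \citet{mannwhitney1947}, and include its proof so
that the theorem rests on the definitions alone.

\begin{lemma}
    \label{lem:pairs}
    $W(X,Y)$ is the number of pairs $(x,y)\in X\times Y$ with $y<x$.
\end{lemma}

\begin{proof}
    The ranks of $X$ within itself are $1,\dots,n$, which sum to $n(n+1)/2$.
    Hence
    \[
        W(X,Y)=\sum_{x\in X}\{\rank_{X\cup Y}(x)-\rank_X(x)\}
        =\sum_{x\in X}|\{y\in Y : y<x\}|. \qedhere
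    \]
\end{proof}

\begin{theorem}[\citealp{zeng2024}]
    \label{thm:main}
    For samples $X$ and $Y$ of $n$ and $m$ real values, all distinct, and any
    subsets $X'\subset X$ and $Y'\subset Y$ of sizes $n'$ and $m'$,
    \begin{equation}
        W(X',Y')\leq W(X,Y)\leq W(X',Y')+(nm-n'm').
        \label{eqn:bounds}
    \end{equation}
\end{theorem}

\begin{proof}
    By Lemma~\ref{lem:pairs}, applied to $X,Y$ and to $X',Y'$, the difference
    $W(X,Y)-W(X',Y')$ is the number of incomplete pairs with $y<x$. There are
    $nm-n'm'$ incomplete pairs in all, so this number lies between $0$ and
    $nm-n'm'$.
\end{proof}

This completes the proof of the main theorem, and nothing below is needed for
it. The rest of the note recovers the accompanying results from the same count.

Write $\Wmin$ and $\Wmax$ for the two bounds in Inequality~\eqref{eqn:bounds}.
Both are attained: no incomplete pair has $y<x$ if $X^*$ lies below and $Y^*$
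above all other values, and every incomplete pair does if these positions are
reversed. Adding $n(n+1)/2$ to each bound therefore gives the extreme rank sums
from which \citet{zeng2024} derive their theorem. With $Z=X\cup Y$ and
$Z'=X'\cup Y'$, these are
\begin{align*}
    \min R_{X\mid Z}&=R_{X'\mid Z'}+(n-n')(n+n'+1)/2,\\
    \max R_{X\mid Z}&=R_{X'\mid Z'}+\{n(n+2m+1)-n'(n'+2m'+1)\}/2.
\end{align*}
Moreover, there are no gaps between the extremes.

\begin{proposition}
    \label{prop:range}
    As the completion varies over distinct real values, $W(X,Y)$ takes exactly
    the integer values from $\Wmin$ to $\Wmax$.
\end{proposition}

The proof is in Section~\ref{supp:main} of the Supplementary Material.

\subsection{Significance for every completion}

With complete data, the two-sided test rejects when $W(X,Y)$ falls outside an
interval $[c,\,nm-c]$, where the integer $c\leq nm/2$ is obtained from the exact
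null distribution or from its normal approximation. The decision rule of
\citet{zeng2024} now takes the following form, which is also proved in
Section~\ref{supp:main}.

\begin{corollary}
    \label{cor:test}
    The complete-data test rejects for every completion if and only if
    $\Wmax<c$ or $\Wmin>nm-c$. For continuous data and any missingness
    mechanism, rejecting in just these cases gives a Type I error no larger
    than that of the complete-data test.
\end{corollary}

\section{Numerical example}
\label{sec:example}

Take $n=m=4$, with $X'=\{2,5,7\}$ and $Y'=\{1,4,6\}$ observed and with $x_*$
and $y_*$ missing. The array below has a $1$ where $y<x$, a $0$ where $y>x$,
and a question mark for each incomplete pair.
\[
\begin{array}{c|cccc}
        & y=1 & y=4 & y=6 & y=y_* \\ \hline
x=2     & 1 & 0 & 0 & ? \\
x=5     & 1 & 1 & 0 & ? \\
x=7     & 1 & 1 & 1 & ? \\
x=x_*   & ? & ? & ? & ?
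\end{array}
\]
The statistic is the sum of the entries. There are six ones and $16-9=7$
question marks, so $6\leq W(X,Y)\leq 13$. The completions $(x_*,y_*)=(0,8)$ and
$(x_*,y_*)=(8,0)$ give $6$ and $13$, respectively.

\section{Additional results}
\label{sec:additional}

\subsection{Counting pairs with ties and closed support}

Now let $X$ and $Y$ be multisets with values in $\Omega\subset\mathbb{R}$, and
count all elements and pairs with multiplicity. Write $|\partial Z_z|$ for the
number of elements of $Z$ equal to $z$. The statistic is defined by
Equation~\eqref{eqn:def} with the midranks
\[
    \rank_Z(z)=|\{w\in Z : w<z\}|+(|\partial Z_z|+1)/2 .
\]
Let $h(x,y)$ equal $1$, $1/2$ or $0$ according as $y<x$, $y=x$ or $y>x$.
Lemma~\ref{lem:pairs} has the following standard extension.

\begin{lemma}
    \label{lem:ties}
    With midranks, $W(X,Y)=\sum_{x\in X}\sum_{y\in Y}h(x,y)$.
\end{lemma}

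Since $0\leq h\leq 1$, Inequality~\eqref{eqn:bounds} remains true with ties. It
can be improved when an observed value is an endpoint of $\Omega$, because a
missing value can equal an endpoint but cannot pass it. Put $a=\min\Omega$ and
$b=\max\Omega$, and take any count involving an endpoint that does not exist to
be zero.

\begin{proposition}[\citealp{zeng2024}]
    \label{prop:ties}
    Define
    \[
        T_1=|\partial Y'_a|(n-n')+|\partial X'_b|(m-m'),\qquad
        T_2=|\partial X'_a|(m-m')+|\partial Y'_b|(n-n').
    \]
    Then every completion with values in $\Omega$ satisfies
    \begin{equation}
        W(X',Y')+T_1/2\leq W(X,Y)\leq W(X',Y')+(nm-n'm')-T_2/2,
        \label{eqn:ties}
    \end{equation}
    and both bounds are attained if $\Omega$ has at least two points.
\end{proposition}

Both results are proved in Section~\ref{supp:ties} of the Supplementary
Material.

\begin{remark}
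    Inequality~\eqref{eqn:ties} agrees with the proposition in Section~5.2 of
    \citet{zeng2024}. In the March 2024 version of that paper, the corollary in
    Section~5.3 has $-|\partial X'_a|(m-m')+|\partial Y'_b|(n-n')$ in place of
    $-T_2/2$, which appears to be a misprint. For $\Omega=[0,\infty)$,
    $X=X'=\{0\}$, $Y'=\{1\}$ and $m=2$, it gives an upper bound of $0$, whereas
    the completion $Y=\{0,1\}$ has $W(X,Y)=1/2$.
\end{remark}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

\section{Remaining proofs for Section~\ref{sec:main}}
\label{supp:main}

\subsection{Proof of Proposition~\ref{prop:range}}

The claim is that the possible values of $W(X,Y)$ are the integers from $\Wmin$
to $\Wmax$.

\begin{proof}
    Lemma~\ref{lem:pairs} and Theorem~\ref{thm:main} exclude all other values.
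    Any ordering of the $n+m$ observations which keeps $Z'$ in its observed
    order arises from some completion. Start from an ordering with blocks
    $X^*,Z',Y^*$, from smallest to largest, for which $W(X,Y)=\Wmin$. Move each
    member of $X^*$ to the top, and then each member of $Y^*$ to the bottom,
    one place at a time. This ends at $Y^*,Z',X^*$, for which $W(X,Y)=\Wmax$.
    Each step preserves the order of $Z'$ and reverses just one pair of
    observations, so by Lemma~\ref{lem:pairs} it changes $W(X,Y)$ by at most
    one. No integer is skipped.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:test}}

The claim is that every completion leads to rejection exactly when $\Wmax<c$ or
$\Wmin>nm-c$, and that this rule does not increase the Type I error.

\begin{proof}
    By Proposition~\ref{prop:range}, every completion leads to rejection if and
    only if $[\Wmin,\Wmax]$ and $[c,\,nm-c]$ have no integer in common. Both
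    intervals are non-empty and have integer endpoints, so this happens if and
    only if $\Wmax<c$ or $\Wmin>nm-c$. For continuous data the true values are
    almost surely distinct, and so form one of the completions. The
    complete-data test therefore rejects whenever the rule does.
\end{proof}

\section{Proofs for Section~\ref{sec:additional}}
\label{supp:ties}

\subsection{Proof of Lemma~\ref{lem:ties}}

The claim is that $W(X,Y)$ is the sum of $h$ over $X\times Y$.

\begin{proof}
    The midrank is $\rank_Z(z)=1/2+\sum_{w\in Z}h(z,w)$. Since
    $h(u,v)+h(v,u)=1$ for all $u$ and $v$, the sum of $h$ over $X\times X$ is
    $n^2/2$. Hence
    \[
        R_{X\mid X\cup Y}=n/2+n^2/2+\sum_{x\in X}\sum_{y\in Y}h(x,y),
    \]
    and the result follows from Equation~\eqref{eqn:def}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ties}}

The claim is that $W(X,Y)-W(X',Y')$ lies between $T_1/2$ and $nm-n'm'-T_2/2$,
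and that these bounds are attained when $|\Omega|\geq 2$.

\begin{proof}
    By Lemma~\ref{lem:ties}, the difference is the sum of $h$ over the
    $nm-n'm'$ incomplete pairs, each term lying in $[0,1]$. There are $T_1$
    incomplete pairs with an observed $y=a$ or an observed $x=b$, and on these
    $h\geq 1/2$. There are $T_2$ incomplete pairs with an observed $x=a$ or an
    observed $y=b$, and on these $h\leq 1/2$. This gives both bounds.

    If $|\Omega|\geq 2$, we can choose $u<v$ in $\Omega$ such that $u$ is $a$
    if this exists and is otherwise below all observed values, and $v$ is $b$
    if this exists and is otherwise above all observed values. Setting all of
    $X^*$ to $u$ and all of $Y^*$ to $v$ makes $h=1/2$ on the $T_1$ pairs above
    and $h=0$ on the other incomplete pairs. Exchanging $u$ and $v$ makes
    $h=1/2$ on the $T_2$ pairs and $h=1$ on the others. These two completions
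    attain the bounds.
\end{proof}

\end{document}
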